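# Two Dynamic Step Sizes for the Incremental Subgradient Algorithm Have Relaxation Threshold Four, for Many Components in Almost Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract** Dynamic step sizes for the cyclic incremental subgradient algorithm contain relaxation parameters $\gamma_k$, which the standard convergence theorems keep below 2. We determine how far this restriction can be weakened for two rules: Polyak's rule with known optimal value, and the one-parameter target level rule of Yang and Wang. Consider a solvable problem with sufficiently many convex components that have a common subgradient bound and are processed in a fixed order. If the $\gamma_k$ lie in a given compact subinterval of $(0,4)$, the record values of both rules converge to the optimal value for all but an exponentially small fraction of the orders. They converge for every order if the components have a common minimizer. For each compact subinterval of $(4,\infty)$, we construct a high-dimensional polyhedral problem, a subgradient oracle and a starting point for which both rules fail in every order. The threshold for the worst order of a general problem remains open.

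**Keywords** Incremental subgradient algorithm; Dynamic step size; Over-relaxation; Processing order; Counterexample

## 1 Introduction

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex and let $X\subseteq\mathbb R^n$ be nonempty, closed and convex. This paper concerns the problem

$$\min_{x\in X} f(x):=\sum_{i=1}^m f_i(x). \tag{1.1}$$

In its $k$th cycle, the incremental subgradient algorithm puts $\varphi_{0,k}=x^k$, performs the subiterations

$$\varphi_{i,k}=P_X(\varphi_{i-1,k}-\alpha_kg_{i,k}),\qquad g_{i,k}\in\partial f_i(\varphi_{i-1,k}),\quad i=1,\dots,m, \tag{1.2}$$

and sets $x^{k+1}=\varphi_{m,k}$. Let $C_i$ bound the subgradients of $f_i$ and let $C=\sum_iC_i$. A dynamic step size has the form

$$\alpha_k=\gamma_k\frac{f(x^k)-f^k_{lev}}{C^2},\qquad 0<\underline\gamma\le\gamma_k\le\overline\gamma, \tag{1.3}$$

where the level $f^k_{lev}$ estimates the optimal value $f^*$.

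For $m=1$, the choice $f^k_{lev}=f^*$ is due to Polyak [2], and a path-based control of the level was analyzed by Goffin and Kiwiel [3]. Nedić and Bertsekas [4] carried both over to (1.2); see also Kiwiel [5]. Yang and Wang [1] added two further level controls and recommended the second, which has a single parameter, for large $m$. The theorems on (1.3) in [1, 4] assume $\overline\gamma<2$. This bound comes from the inequality

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\alpha_k\big(f(x^k)-f(y)\big)+\alpha_k^2C^2\qquad\forall y\in X \tag{1.4}$$

of [4, Lemma 2.1]. For $m=1$ it cannot be improved, since Polyak's rule with $\gamma_k=2$ cycles on $f(x)=|x|$.

Incremental algorithms are meant for large $m$, and there we find that the threshold is 4. Fix $\underline\gamma$ and $\overline\gamma$, let $C_1=\dots=C_m$, and let $m$ be sufficiently large.

- If $\overline\gamma<4$, then on every solvable problem, Polyak's rule and the recommended rule of [1] converge in record value for all but an exponentially small fraction of the $m!$ processing orders. If the components have a common minimizer, no order is exceptional (Corollary 3.1).
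- If $\underline\gamma>4$, there is a problem with a common minimizer on which these two rules, and also the two path-based rules in [1], fail for every order. The starting point and the subgradient oracle do not depend on the order (Theorem 4.1).

The first result extends [1, Theorem 3.2] to twice its range of parameters, for the orders indicated. The second shows that no fixed order, whether random or chosen with full knowledge of the problem, permits a larger threshold. We know of no earlier convergence theorem for (1.2)–(1.3) on general nonsmooth convex problems that allows $\gamma_k>2$.

The influence of the order on the error of constant step sizes was already illustrated in [4]. Nonsmooth problems with shuffled components are studied by Koren et al. [7] and by Liu and Zhou [8], for step sizes prescribed in advance. We borrow two ideas from the literature on shuffling. Measuring an order by partial sums of gradients at a solution is a device of the smooth analysis of Mishchenko, Khaled and Richtárik [6]. Letting the iterate store information about the first pass is a device of the lower bounds in [7]. Our construction also resembles a discrete form of Moreau's sweeping process [9].

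Section 2 collects preliminaries. Section 3 states the algorithms and proves convergence for parameters below 4. Section 4 contains the counterexamples, and Section 5 lists what remains open.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $P_X$ for the projection onto $X$, and $a_+=\max\{a,0\}$. The projection is nonexpansive. The record value of a run is $f^k_{rec}=\min_{j\le k}f(x^j)$, with $f^{-1}_{rec}=+\infty$. An *order* is a permutation $\pi$ of $\{1,\dots,m\}$. Running (1.2) in the order $\pi$ means that subiteration $i$ of every cycle uses $f_{\pi(i)}$.

**Proposition 2.1.** *Let $x^*$ solve (1.1). There are vectors $\zeta_1,\dots,\zeta_m$ such that*

$$\sum_{i=1}^m\zeta_i=0,\qquad \tilde f_i(x):=f_i(x)-f_i(x^*)-\langle\zeta_i,x-x^*\rangle\ge0\quad\forall x\in X,\ i=1,\dots,m. \tag{2.1}$$

*One can take $\zeta_i=\xi_i-\frac1m\sum_j\xi_j$ with suitable $\xi_i\in\partial f_i(x^*)$. If $x^*$ minimizes every $f_i$ on $X$, one can take $\zeta_i=0$.*

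*Proof.* The optimality condition and the sum rule give $\xi_i\in\partial f_i(x^*)$ with $\langle\sum_j\xi_j,x-x^*\rangle\ge0$ on $X$. With the stated $\zeta_i$, we get $\tilde f_i(x)\ge\frac1m\langle\sum_j\xi_j,x-x^*\rangle\ge0$. The last assertion is immediate. □

**Proposition 2.2** (Pinelis [10, Theorem 3.5]). *Let $W_0=0,W_1,\dots,W_J$ be a martingale in a Euclidean space with $\|W_j-W_{j-1}\|\le c$. Then, for $a>0$,*

$$\Pr\Big(\max_{j\le J}\|W_j\|\ge a\Big)\le2\exp\Big(-\frac{a^2}{2Jc^2}\Big).$$

## 3 Over-relaxed dynamic step sizes and convergence properties

Both algorithms below start from $x^0\in X$, use (1.2)–(1.3), and stop if $x^k$ is optimal. The convergence statements concern runs that do not stop.

**Algorithm P** (Polyak's rule [2, 4]). Take $f^k_{lev}=f^*$ for all $k$.

**Algorithm YW** ([1, Algorithm 3.3]).

**Step 0** Choose $\delta_0>0$, define $\delta_l=\delta_0/\sqrt l$ for $l\ge1$, and put $k=l=0$.

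**Step 1** If $f(x^k)\le f^{k-1}_{rec}-\delta_l/2$ (a *success*), put $f^k_{lev}=f^k_{rec}-\delta_l$. Otherwise (a *failure*), put $f^k_{lev}=f^{k-1}_{rec}-\delta_l$ and then increase $l$ by one.

**Step 2** Compute $x^{k+1}$, increase $k$ by one, and return to Step 1.

The following assumption is in force throughout this section.

**Assumption 3.1.** *Problem (1.1) has a solution $x^*$, and there are constants $C_i>0$ with $\|g\|\le C_i$ for all $x\in X$ and $g\in\partial f_i(x)$.*

Number the components in the order in which they are processed, and fix vectors $\zeta_i$ satisfying (2.1). Put

$$Z_j=\sum_{i\le j}\zeta_i,\qquad \bar Z=\max_j\|Z_j\|,\qquad L=\max_iC_i,\qquad \omega=\frac{L+\bar Z}{C}.$$

Thus $Z_0=Z_m=0$. We call $\omega$ the *imbalance* of the order.

### 3.1 An estimate over two cycles

The proof of (1.4) compares $f_i(x^k)$ with the value of $f_i$ at the point where it is next used. This point can be a whole cycle away. We use whichever of the next and the previous such point is nearer along the path. The two belong to cycles with different step sizes, and the nonnegativity in (2.1) lets us absorb the mismatch. Define

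$$b_k=\sum_{i=1}^m\tilde f_i(\varphi_{i-1,k})\ge0 .$$

**Lemma 3.1.** *For any positive step sizes, the iteration (1.2) satisfies*

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-2\alpha_kb_k+2\omega C^2\alpha_k^2\qquad(k\ge0), \tag{3.1}$$

$$f(x^k)-f^*\le b_k+b_{k-1}+\Big(\frac18+\omega\Big)C^2(\alpha_k+\alpha_{k-1})\qquad(k\ge1). \tag{3.2}$$

*Proof.* Let $\Delta_{i,k}=\varphi_{i,k}-\varphi_{i-1,k}$. Nonexpansiveness and the subgradient inequality give $\|\Delta_{i,k}\|\le\alpha_kC_i$ and

$$\|\varphi_{i,k}-x^*\|^2\le\|\varphi_{i-1,k}-x^*\|^2-2\alpha_k\big(f_i(\varphi_{i-1,k})-f_i(x^*)\big)+\alpha_k^2C_i^2 .$$

By (2.1) and summation by parts,

$$\sum_i\big(f_i(\varphi_{i-1,k})-f_i(x^*)\big)=b_k-\sum_i\langle Z_i,\Delta_{i,k}\rangle\ge b_k-\bar ZC\alpha_k .$$

Since $\sum_iC_i^2\le LC$, summing over $i$ proves (3.1).

For (3.2), put $S_i=C_1+\dots+C_i$ and $S_0=0$, and let $j$ be the least index with $S_j\ge C/2$. Both $S_{j-1}$ and $C-S_j$ are at most $C/2$. Put $w_i=\varphi_{i-1,k}$ for $i\le j$ and $w_i=\varphi_{i-1,k-1}$ for $i>j$. Then

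$$w_i-x^k=\sum_{h<i}\Delta_{h,k}\quad(i\le j),\qquad w_i-x^k=-\sum_{h\ge i}\Delta_{h,k-1}\quad(i>j).$$

Each $f_i$ is $C_i$-Lipschitz on $X$, and $\sum_i\zeta_i=0$. Hence

$$f(x^k)-f^*\le\sum_i\tilde f_i(w_i)+\sum_i\langle\zeta_i,w_i-x^k\rangle+\sum_iC_i\|w_i-x^k\| .$$

The first sum is at most $b_k+b_{k-1}$. The second equals

$$\sum_{h<j}\langle Z_j-Z_h,\Delta_{h,k}\rangle+\sum_{h>j}\langle Z_j-Z_h,\Delta_{h,k-1}\rangle,$$

which is at most $\bar ZC(\alpha_k+\alpha_{k-1})$. The third is at most

$$\alpha_k\sum_{i\le j}C_iS_{i-1}+\alpha_{k-1}\sum_{i>j}C_i(C-S_{i-1}).$$

The coefficient of $\alpha_k$ here is at most $\frac12S_{j-1}^2+C_jS_{j-1}$, and that of $\alpha_{k-1}$ equals $\frac12(C-S_j)^2+\frac12\sum_{i>j}C_i^2$. Each is at most $C^2/8+LC/2$. This proves (3.2). □

**Lemma 3.2.** *If $0<\alpha_k\le M\alpha_{k-1}$ for all $k\ge1$, then for every $N\ge1$,*

$$\sum_{k=1}^N\alpha_k\big(f(x^k)-f^*\big)\le\frac{1+M}2\|x^0-x^*\|^2+\Big(\frac14+(M+3)\omega\Big)C^2\sum_{k=0}^N\alpha_k^2 .$$

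*Proof.* Multiply (3.2) by $\alpha_k$ and sum over $k$. Since $b_{k-1}\ge0$, we have $\alpha_kb_{k-1}\le M\alpha_{k-1}b_{k-1}$. Also $2\alpha_k\alpha_{k-1}\le\alpha_k^2+\alpha_{k-1}^2$. The left side is therefore at most

$$(1+M)\sum_{k=0}^N\alpha_kb_k+\Big(\frac14+2\omega\Big)C^2\sum_{k=0}^N\alpha_k^2 .$$

Summing (3.1) gives $\sum_{k=0}^N\alpha_kb_k\le\frac12\|x^0-x^*\|^2+\omega C^2\sum_{k=0}^N\alpha_k^2$, and the claim follows. □

For comparison, summing (1.4) gives the coefficient $\frac12$ in front of $C^2\sum\alpha_k^2$.

### 3.2 Convergence results for parameters below four

**Theorem 3.1.** *Let Assumption 3.1 hold, and suppose that*

$$\varepsilon:=\frac1{\overline\gamma}-\frac14-\Big(7+\frac8{\underline\gamma}\Big)\omega>0 . \tag{3.3}$$

*Then the following hold for every $x^0\in X$ and every choice of subgradients.*

(i) *Algorithm P satisfies $\sum_k(f(x^k)-f^*)^2<\infty$.*

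(ii) *Algorithm YW, with any $\delta_0>0$, satisfies $f^N_{rec}-f^*=O(\ln N/\sqrt N)$.*

*Proof.* Put $d_k=f(x^k)-f^k_{lev}$. For Algorithm YW, let $\hat\delta_k$ be the value of $\delta_l$ on entering Step 1 in iteration $k$. This sequence is nonincreasing, and both branches of Step 1 give

$$f^k_{rec}-\hat\delta_k\le f^k_{lev}\le f^k_{rec}-\tfrac12\hat\delta_k,\qquad d_k\ge\tfrac12\hat\delta_k . \tag{3.4}$$

We first show that $d_k\le(2+\gamma_{k-1})d_{k-1}$. We have

$$f(x^k)-f(x^{k-1})\le C^2\alpha_{k-1}=\gamma_{k-1}d_{k-1},$$

which settles the case of Algorithm P. At a success of Algorithm YW, $d_k=\hat\delta_k\le2d_{k-1}$. At a failure, (3.4) gives

$$f^k_{lev}=f^{k-1}_{rec}-\hat\delta_k\ge f^{k-1}_{lev}-\tfrac12\hat\delta_{k-1}\ge f^{k-1}_{lev}-d_{k-1},$$

and the bound follows again.

Condition (3.3) implies $\overline\gamma<4$, so Lemma 3.2 applies with $M=4+8/\underline\gamma$. Substituting $f(x^k)\ge f^k_{lev}+C^2\alpha_k/\overline\gamma$ into it, we obtain

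$$\sum_{k=1}^N\alpha_k(f^k_{lev}-f^*)+\varepsilon C^2\sum_{k=1}^N\alpha_k^2\le B:=\frac{1+M}2\|x^0-x^*\|^2+\frac{C^2\alpha_0^2}{\overline\gamma}. \tag{3.5}$$

For Algorithm P, the first sum vanishes and $f(x^k)-f^*\le C^2\alpha_k/\underline\gamma$. This proves (i).

For Algorithm YW, (3.4) gives $f^k_{lev}\ge f^N_{rec}-\hat\delta_k$ for $k\le N$. Hence (3.5) yields

$$(f^N_{rec}-f^*)\sum_{k=1}^N\alpha_k\le B+\sum_{k=1}^N\big(\alpha_k\hat\delta_k-\varepsilon C^2\alpha_k^2\big)\le B+\frac1{4\varepsilon C^2}\sum_{k=1}^N\hat\delta_k^2 .$$

Distinct failures use distinct indices $l<N$, so they contribute at most $\delta_0^2(2+\ln N)$ to the last sum. A success with $k\ge1$ lowers the record by at least $\hat\delta_k/2$, so the successes contribute at most $2\delta_0(f(x^0)-f^*)$. Finally, $\hat\delta_k\ge\delta_0/\sqrt k$ for $k\ge1$, so that $\sum_{k=1}^N\alpha_k\ge\underline\gamma\delta_0\sqrt N/(2C^2)$ by (3.4). This proves (ii). □

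**Corollary 3.1.** *Let Assumption 3.1 hold with $C_1=\dots=C_m=L$. Let $\overline\gamma<4$, put*

$$\sigma=\frac{1/\overline\gamma-1/4}{2(7+8/\underline\gamma)},$$

*and suppose that $m\ge1/\sigma$. Then the conclusions of Theorem 3.1 hold for all orders except a fraction of at most $4e^{-\sigma^2m/16}$. If the components have a common minimizer on $X$, they hold for every order.*

*Proof.* If $\bar Z<\sigma mL$, then $\omega<1/m+\sigma\le2\sigma$, and (3.3) holds. With a common minimizer we can take $\bar Z=0$.

In general, take $\zeta_i=\xi_i-\frac1m\sum_j\xi_j$ as in Proposition 2.1, so that $\|\zeta_i-\zeta_j\|\le2L$. For a uniformly random order $\pi$, let $Z_j=\sum_{i\le j}\zeta_{\pi(i)}$, and put $W_j=Z_j/(m-j)$ for $0\le j\le m/2$. The vectors not yet drawn after $j-1$ draws have mean $-W_{j-1}$, and

$$W_j-W_{j-1}=\frac{\zeta_{\pi(j)}+W_{j-1}}{m-j}.$$

Thus $(W_j)$ is a martingale with increments of norm at most $4L/m$. Since $\|Z_j\|\ge\sigma mL$ implies $\|W_j\|\ge\sigma L$, Proposition 2.2 gives

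$$\Pr\Big(\max_{j\le m/2}\|Z_j\|\ge\sigma mL\Big)\le2e^{-\sigma^2m/16}.$$

For $j>m/2$, the vector $-Z_j$ is a partial sum of fewer than $m/2$ terms in the reversed order, so the same bound applies to these indices. □

## 4 Counterexamples

Write $\nu(\theta)=(-\sin\theta,\cos\theta)$. A point $v\in\mathbb R^2$ with polar coordinates $(r,\vartheta)$ satisfies $\langle\nu(\theta),v\rangle=r\sin(\vartheta-\theta)$.

### 4.1 A planar cycle for Algorithm P

The number 4 comes from a cycle that travels out and back. On such a path, the mean distance from the starting point is a quarter of the length.

**Example 4.1.** Let $m$ be even, let $\beta>0$ be small, and put $\theta_i=\beta\min\{i,m-i\}$. On $X=\mathbb R^2$ define

$$f_i(x)=\max\big\{0,\ \langle\nu(\theta_{i-1}-\beta/2),x\rangle,\ -\langle\nu(\theta_{i-1}+\beta/2),x\rangle\big\}.$$

Then $C_i=1$, and the origin minimizes every $f_i$. At the unit vector of angle $\theta_{i-1}$, both nonzero pieces equal $\sin(\beta/2)$. A subgradient step of size $\alpha=2\sin(\beta/2)$ on either piece is a reflection, and the two reflections lead to the angles $\theta_{i-1}\pm\beta$. We may therefore choose subgradients so that a cycle from $x^0=(1,0)$ visits the angles $\theta_1,\dots,\theta_m$ and returns to $x^0$.

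Since $f(x^0)=\sum_i\sin(\theta_{i-1}+\beta/2)>0=f^*$, this is a run of Algorithm P that never improves. Its constant relaxation parameter is $\gamma=m^2\alpha/f(x^0)$, which tends to $4m/(m+2)$ as $\beta\to0$.

For problems with a common minimizer and equal $C_i$, we have $\omega=1/m$. Then (3.3) holds for a constant $\gamma$ with $2\le\gamma<4m/(m+44)$, while $\gamma<2$ is covered by [4]. For even $m$, the infimum of the constant parameters at which Algorithm P can fail on this class therefore lies between $4m/(m+44)$ and $4m/(m+2)$.

This example needs one exact step size and one order. The target level rules keep changing the step size, so for them we need a mechanism that tolerates such changes.

### 4.2 A rotating wedge

Fix $4<\underline\gamma\le\overline\gamma<\infty$ and choose $\eta\in(0,1]$ with $\underline\gamma\ge4(1+3\eta)$. All asymptotic notation below refers to $m\to\infty$ with these three numbers fixed, and is uniform in everything else.

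Choose an integer $q\equiv m\pmod2$ with $|q-m^{4/5}|\le1$, and put

$$p=\frac{m-5q}2,\qquad\beta=m^{-11/10},\qquad\tau=\frac{q\beta}4 .$$

Writing $a\ll b$ for $a=o(b)$, we have

$$\beta\ll q^{-1/2}\ll\tau\ll m\beta\ll1 . \tag{4.1}$$

Put $\theta_0=0$ and define $\theta_1,\dots,\theta_m$ by four consecutive segments.

| Segment | Number of indices | $\theta_i-\theta_{i-1}$ |
|---|---|---|
| rest | $q$ | $0$ |
| slow rise | $3q$ | $\beta/3$ |
| fast rise | $p$ | $\beta$ |
| fast fall | $p+q$ | $-\beta$ |

Then $\theta_m=0$, $0\le\theta_i\le m\beta$, and $\sum_i\theta_i=(1+o(1))m^2\beta/4$.

For $y=(z,u)\in\mathbb R^q\times\mathbb R$, put $Qy=(q^{-1/2}\sum_jz_j,\,u)\in\mathbb R^2$. Define the 1-Lipschitz functions

$$\psi_i(y)=\max\big\{0,\ -z_1,\dots,-z_q,\ -\langle\nu(\theta_i-\tau),Qy\rangle,\ \langle\nu(\theta_i+\tau),Qy\rangle\big\}.$$

The map $Q^T$ is an isometry, and we use it to identify $\mathbb R^2$ with a plane in $\mathbb R^{q+1}$. At a point of this plane with $r>0$ and $|\vartheta|\le1$, all $z_j$ are positive, and for large $m$,

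$$\psi_i=r\sin\big((|\vartheta-\theta_i|-\tau)_+\big).$$

So $\psi_i$ vanishes on the wedge $|\vartheta-\theta_i|\le\tau$. By (4.1),

$$\sum_{i=1}^m\psi_i=(1+o(1))\frac{m^2\beta r}4\qquad\text{whenever }|\vartheta|\le\tau . \tag{4.2}$$

At these points of the plane we use the subgradient $0$ if $\psi_i=0$, and the gradient of the unique positive piece otherwise. Either step stays in the plane.

The next lemma says that if the step size is large enough for the point to follow the wedge, then each cycle moves the point away from the origin.

**Lemma 4.1.** *Let $m$ be sufficiently large. Apply subgradient steps of size $\alpha$ to $\psi_{q+1},\dots,\psi_m$ in turn, starting at a point of the plane with*

$$|\vartheta|\le\tau,\qquad(1+2\eta)\beta\le\frac\alpha r\le\frac{\overline\gamma}{\sqrt q}. \tag{4.3}$$

*Then the final point has angle in $[-\tau,\tau]$ and radius at least $r+\tau\alpha/36$.*

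*Proof.* Let $(r_i,\vartheta_i)$ be the point after subiteration $i$, with $(r_q,\vartheta_q)=(r,\vartheta)$.

*Step 1: the point follows the wedge.* We show by induction that

$$|\vartheta_i-\theta_i|\le\tau,\qquad(1-\beta^2)^ir^2\le r_i^2\le r^2+i\alpha^2 . \tag{4.4}$$

Since $m\beta^2\to0$, the radial bounds together with (4.1) and (4.3) imply, for large $m$,

$$(1+\eta)\beta\le\frac\alpha{r_i}\le\frac{2\alpha}r\le\tau . \tag{4.5}$$

Clearly (4.4) holds for $i=q$. Assume it for $i-1$, and put

$$\lambda_i=|\vartheta_{i-1}-\theta_i|-\tau\le|\theta_i-\theta_{i-1}|\le\beta .$$

If $\lambda_i\le0$, the point does not move, and we call the subiteration *idle*. Otherwise we call it *active*. The point then lies at angle $\lambda_i$ behind the trailing edge of the wedge. In the orthonormal frame formed by this edge and its inward normal, it moves from

$$(r_{i-1}\cos\lambda_i,\ -r_{i-1}\sin\lambda_i)\quad\text{to}\quad(r_{i-1}\cos\lambda_i,\ \alpha-r_{i-1}\sin\lambda_i).$$

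Hence

$$r_i^2=r_{i-1}^2+\alpha^2-2\alpha r_{i-1}\sin\lambda_i\ \ge\ r_{i-1}^2\cos^2\lambda_i , \tag{4.6}$$

which gives the radial bounds in (4.4). The new angle, measured inward from the edge, is

$$\chi_i=\arctan\frac{\alpha/r_{i-1}-\sin\lambda_i}{\cos\lambda_i}.$$

By (4.5), it lies between $\arctan((1+\eta)\beta-\lambda_i)$ and $2\tau$. Since $\arctan a\ge a-a^3$ for $a\ge0$, for large $m$ we get

$$0<(1+\eta/2)\beta-\lambda_i\le\chi_i\le2\tau . \tag{4.7}$$

So the new point lies in the wedge, and (4.4) is proved. In particular $|\vartheta_m|\le\tau$.

*Step 2: the fast segments lose little.* Consider the fast rise; the argument for the fast fall is its mirror image. Call a maximal interval of active subiterations within the segment a *burst*. If $i$ and $i+1$ belong to a burst, then (4.7) gives

$$\lambda_{i+1}=\beta-\chi_i\le\lambda_i-\eta\beta/2 .$$

A burst therefore has at most $1+2/\eta\le3/\eta$ subiterations. By (4.5) and (4.6), each of them lowers the squared radius by at most $\alpha^2$.

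At most two bursts contain an endpoint of the segment. We claim that no other burst lowers the radius. Such a burst consists of the indices strictly between two idle indices $i_0<i_1$ of the segment. Let $v$ and $v'$ be the points before and after it, and put $\nu_i=\nu(\theta_i-\tau)$. Since $i_0$ and $i_1$ are idle,

$$\langle\nu_{i_0},v\rangle\ge0,\qquad\langle\nu_{i_1},v'\rangle\ge0 .$$

The unit vectors $\nu_{i_0},\dots,\nu_{i_1}$ are equally spaced on a short arc. By symmetry,

$$v'-v=\alpha\sum_{i_0<i<i_1}\nu_i=c\,(\nu_{i_0}+\nu_{i_1})$$

for some $c>0$. In particular $\langle\nu_{i_0},v'-v\rangle=\langle\nu_{i_1},v'-v\rangle$. It follows that

$$\|v'\|^2-\|v\|^2=c\,\langle\nu_{i_0}+\nu_{i_1},v+v'\rangle=2c\big(\langle\nu_{i_0},v\rangle+\langle\nu_{i_1},v'\rangle\big)\ge0,$$

as claimed. The two fast segments together thus lower the squared radius by at most $12\alpha^2/\eta$.

*Step 3: the slow segment gains more.* Here $\lambda_i\le\beta/3$. By (4.5) and (4.6), every active subiteration raises the squared radius by at least $\alpha^2/3$. During this segment the angle rises from at most $\tau$ to at least $q\beta-\tau=3\tau$. One subiteration changes it by at most $\arcsin(\alpha/r_{i-1})\le4\alpha/r$. Hence at least $\tau r/(2\alpha)$ subiterations are active.

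Combining this with Step 2, and using $\alpha/r\le\overline\gamma/\sqrt q\ll\tau$, we obtain

$$r_m^2\ge r^2+\frac{\tau r\alpha}6-\frac{12\alpha^2}\eta\ge r^2+\frac{\tau r\alpha}{12}\ge\Big(r+\frac{\tau\alpha}{36}\Big)^2 .\qquad\square$$

### 4.3 Failure for every order

We take one copy of the wedge construction for each order, and add coordinates in which the first cycle records the order. The variable is $x=(t,s,(y_\pi)_\pi)$, where $t\in\mathbb R$, $s\in\mathbb R^{m\times m}$, and $y_\pi\in\mathbb R^{q+1}$ for each order $\pi$. Let $X$ be the whole space, and put

$$f_j(x)=\beta t_++F_j(x),\qquad F_j(x)=\max\Big\{-s_{1j},\dots,-s_{mj},\ \max_\pi\psi_{\pi^{-1}(j)}(y_\pi)\Big\}. \tag{4.8}$$

These functions are polyhedral and nonnegative, and they vanish at the origin. Assumption 3.1 holds with $C_j=\sqrt{1+\beta^2}$, so $C^2=m^2(1+\beta^2)$ and $f^*=0$.

The oracle for $f_j$ returns the $t$-coordinate $\beta$ if $t>0$, and $0$ otherwise. For $F_j$ it uses the following two prescriptions.

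1. If exactly $i-1<m$ entries of $s$ are positive, return the gradient of $-s_{ij}$.
2. If the positive entries of $s$ are exactly $s_{1,\pi(1)},\dots,s_{m,\pi(m)}$ for an order $\pi$, put $i=\pi^{-1}(j)$ and write $y_\pi=(z,u)$. If $i\le q$ and $z_i=0$, return the gradient of $-z_i$. Otherwise return the subgradient of $\psi_i$ at $y_\pi$ chosen in Section 4.2, extended by zero in the other variables.

Wherever these prescriptions do not specify a subgradient of $F_j$, fix one arbitrarily. The oracle depends only on $j$ and $x$.

Call a point $\bar x$ *prepared for $\pi$* if all its $y$-blocks vanish, $s\ge0$, and the positive entries of $s$ are exactly the $s_{i,\pi(i)}$.

**Lemma 4.2.** *Let $m$ be sufficiently large. Run (1.2)–(1.3) on (4.8) in the order $\pi$, with the above oracle, from a point $x^{k_0}=\bar x$ prepared for $\pi$. Suppose that*

$$0<f(\bar x)-f^k_{lev}\le2\big(f(\bar x)-f^{k_0}_{lev}\big)\qquad(k_0\le k<k_1). \tag{4.9}$$

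*Then $f(x^k)>f(\bar x)$ for $k_0<k\le k_1$.*

*Proof.* As long as $s\ge0$ and the blocks other than $y_\pi$ vanish, we have $F_{\pi(i)}=\psi_i(y_\pi)$. Subgradients of $\psi_i$ then give subgradients of $F_{\pi(i)}$, and steps along them change only $t$ and $y_\pi$.

We prove by induction on $k\in(k_0,k_1]$ that $y_\pi^k$ lies in the plane, has angle in $[-\tau,\tau]$, and has radius

$$\rho_k\ge\sqrt q\,\alpha_{k_0}+\frac\tau{36}\sum_{k_0\le h<k}\alpha_h . \tag{4.10}$$

At subiteration $i\le q$ of cycle $k_0$ we have $z\ge0$, $z_i=0$, $u=0$ and $\theta_i=0$. Hence $\psi_i=0$, the piece $-z_i$ attains the maximum, and the step sets $z_i=\alpha_{k_0}$. After $q$ subiterations the block lies in the plane, with angle $0$ and radius $\sqrt q\,\alpha_{k_0}$. Condition (4.3) holds by (4.1), so Lemma 4.1 gives the claim for $k=k_0+1$.

Suppose the claim holds for some $k$. In cycle $h$, the coordinate $t$ does not increase and falls by at most $m\beta\alpha_h$. By (4.10), the term $m\beta t_+$ of $f$ has therefore fallen by at most

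$$m^2\beta^2\sum_{k_0\le h<k}\alpha_h\le\frac{36m^2\beta^2\rho_k}\tau=o(m^2\beta\rho_k).$$

Together with (4.2), this gives

$$f(x^k)-f(\bar x)=(1+o(1))\frac{m^2\beta\rho_k}4>0 . \tag{4.11}$$

Now let $k<k_1$. From (4.9), (4.11) and $\underline\gamma\ge4(1+3\eta)$ we obtain $\alpha_k\ge(1+2\eta)\beta\rho_k$ for large $m$. In the other direction, (4.9)–(4.11) give

$$\alpha_k\le\overline\gamma\beta\rho_k+\frac{2\overline\gamma}{\underline\gamma}\alpha_{k_0}\le\overline\gamma\Big(\beta+\frac1{2\sqrt q}\Big)\rho_k\le\frac{\overline\gamma\rho_k}{\sqrt q}.$$

The first $q$ subiterations of cycle $k$ leave $y_\pi$ unchanged, because it lies in their wedge and all $z_i$ are positive. Lemma 4.1 then gives the claim for $k+1$. The lemma follows from (4.11). □

The construction also covers the path-based Algorithms 3.1 and 3.2 of [1]. We need only the following facts about them. They use the level $f_{ref}-\delta$, where initially $f_{ref}=f(x^0)$ and $\delta=\delta_0$. The level changes only when $f(x^k)\le f_{ref}-\delta/2$ or when a path bound is exceeded. In the latter case, $\delta$ is halved, $f_{ref}$ becomes the record value, and the iterate returns to the record point.

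**Theorem 4.1.** *Let $4<\underline\gamma\le\overline\gamma<\infty$. For every sufficiently large $m$, there are an unconstrained problem (1.1) and a subgradient oracle with the following properties. The $m$ components are polyhedral, have equal bounds $C_i$, and have a common minimizer. For every $\delta_0>0$ there is a point $x^0$ with $f(x^0)-f^*=\delta_0$ such that, for every order and every sequence $\gamma_k\in[\underline\gamma,\overline\gamma]$, Algorithms P and YW satisfy*

$$f^k_{rec}-f^*>\frac{\delta_0}2\qquad\text{for all }k .$$

*The same holds for Algorithms 3.1 and 3.2 of [1], with any initial path bound.*

*Proof.* Use (4.8) and its oracle. Let $x^0$ have $t=\delta_0/(m\beta)$ and all other coordinates zero. Then $f(x^0)=\delta_0$, all four algorithms have $f^0_{lev}=0$, and $\alpha_0=\gamma_0\delta_0/C^2$.

Fix an order $\pi$. At subiteration $i$ of cycle $0$, we have $F_{\pi(i)}=0=-s_{i,\pi(i)}$, and the first prescription sets $s_{i,\pi(i)}=\alpha_0$. Thus $\bar x:=x^1$ is prepared for $\pi$. For large $m$,

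$$\delta_0>f(\bar x)=\delta_0-m^2\beta^2\alpha_0\ge(1-\overline\gamma\beta^2)\delta_0>\frac{\delta_0}2 .$$

We show that $\bar x$ remains the record point. By Lemma 4.2 and induction, it suffices to verify (4.9) for as long as the record has not changed.

For Algorithm P the level is always $0$, so (4.9) holds with $k_0=1$.

For Algorithm YW, iteration $1$ is a failure, so $f^1_{lev}=0$. For $k\ge2$ we have

$$0<f(\bar x)-f^k_{lev}=\hat\delta_k\le\delta_0<2f(\bar x).$$

Again (4.9) holds with $k_0=1$.

For the path-based algorithms, the descent test never succeeds. Indeed, before the first change of level it requires a value at most $\delta_0/2$, and afterwards it requires a value below $f(\bar x)$. Every change of level is therefore accompanied by a return to $\bar x$. Between returns, the level is constant and below $f(\bar x)$. So (4.9) holds on each such stretch, with $k_0$ equal to $1$ or to the time of the last return. □

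## 5 Conclusions

For many components with a common subgradient bound, Polyak's rule and the one-parameter rule of Yang and Wang can be over-relaxed up to any fixed bound below 4, in almost every order. Above 4 they can fail in every order, even when the components have a common minimizer.

Several questions are not settled here. For the worst order of a problem without a common minimizer, we only know that the threshold lies asymptotically between 2 and 4. For the path-based rules that return to the record point, we have proved failure above 4 but no convergence result above 2. The endpoint $\gamma_k=4$ of Algorithm YW is not covered. Finally, the problem in Theorem 4.1 has dimension $1+m^2+(q+1)\,m!$, and the threshold for a typical order may be larger when the dimension is small compared with $m$.
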